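# How Smooth Can a Spatially Adaptive Kernel Estimator Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet thresholding is nearly minimax when the loss is any Besov norm. Kernel estimators with a pointwise data-driven bandwidth are known to match it in $L_{p_1}$. We determine how far this match extends to norms of smoothness $\nu>0$. Despite its jumps, the estimator of Lepski, Mammen and Spokoiny is minimax, up to at most logarithmic factors, in $B^\nu_{p_1q_1}$ for all $\nu<1/p_1$, and also in $p_1$-variation. For $\nu>1/p_1$, no adaptive rule that computes $\hat f(x)$ from symmetric kernel estimates at $x$ improves on the rate $N^{-(1+1/p_1-\nu)/2}$ by a power of $N$. This is the only obstruction: one explicit rule attains the best exponent it leaves possible, simultaneously over Besov balls and losses. Finally, with a randomized threshold, Lepski's method increases total variation by at most a constant factor, apart from a term of order $N^{-1/2}$.

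## 0 Introduction

Two families of estimators cope with functions whose smoothness varies from place to place. Thresholded wavelet series are minimax over Besov balls, up to logarithms, in all Besov losses [DJKP], [DJ]. With high probability they are also as regular as the target [Do]. Kernel estimators whose bandwidth is chosen at each point by Lepski's method [L] attain the same $L_p$ rates [LMS], [GN]. However, those results and the later ones known to us, such as [KLP], [GL], [DS], concern pointwise and $L_p$ losses. They do not control the regularity of the estimated curve.

Dechevsky, MacGibbon and Penev [DMP] met this gap. They place both families in one framework and make them nonnegative and smooth by a quadrature formula. The quadrature error depends on a modulus of smoothness of the initial estimator. For wavelets they bound this modulus through [DJ]. For the estimator of [LMS], their Remark 7.1 states that jumps exclude every loss of positive smoothness. They use instead, without proof, that its $p$-variation stays bounded as $N\to\infty$.

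This raises two questions. In which norms can pointwise kernel methods do what wavelets do? Where they cannot, would smoothing the selection rule help?

We answer both in the white noise model. Let $N^{-\alpha}$ be the minimax rate, up to logarithms, over a Besov ball in the loss $B^\nu_{p_1q_1}$. Consider all adaptive rules that select or combine symmetric kernel estimates point by point. We prove that their best exponent is exactly
$$\alpha^*=\min\Big\{\alpha,\ \frac12\Big(1+\frac1{p_1}-\nu\Big)\Big\}.$$
They therefore match wavelets on all Besov balls **if and only if $\nu\le1/p_1$**. The discontinuous estimator of [LMS] already reaches this boundary, and smoothing the rule cannot move it. Above $\nu=1+1/p_1$, the maximal risk of every such rule diverges.

Section 1 collects notation, and Section 2 introduces the estimators. The theorems are stated in Section 3 and applied in Section 4, where we also prove the bound needed in [DMP]. Section 5 contains the proofs, and Section 6 discusses their scope.

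## 1 Preliminaries

We observe $Y=f+\xi$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where $\xi$ is $\varepsilon=N^{-1/2}$ times standard Gaussian white noise. Functions on $\mathbb T^d$ are extended periodically.

We write $[X]_\rho=(E|X|^\rho)^{1/\rho}$ and $\|u\|_Q=\sup_Q|u|$. The family of dyadic cubes of side $2^{-m}$ is $\mathcal D_m$. Constants $c,C>0$ do not depend on $N$, $f$, the level or the cube.

Let $\omega_k(u;t)_p$ be the integral modulus of smoothness with steps parallel to the axes. For any integer $k>s$ (see [T]),
$$\|u\|_{B^s_{pq}}\sim\|u\|_p+\Big(\int_0^1\big(t^{-s}\omega_k(u;t)_p\big)^q\frac{dt}t\Big)^{1/q}.$$

The Wiener variation on a segment or circle $I$ is $v_p(u;I)=\sup(\sum_i|u(x_{i+1})-u(x_i)|^p)^{1/p}$, the supremum being over partitions. Put
$$|u|_{V_p}^p=\sum_{i=1}^d\int v_p(u;I)^p\,dI,\qquad \|u\|_{V_p}=\|u\|_p+|u|_{V_p},$$
where the $i$-th integral runs over the circles parallel to the $i$-th axis. Then
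$$\omega_1(u;t)_p\le Ct^{1/p}|u|_{V_p}.\tag{1.1}$$
Thus $V_p\hookrightarrow B^{1/p}_{p\infty}$. Also, $|u|_{V_1}$ dominates $|u|_{BV}$, the total mass of the distributional gradient.

The kernel $K$ is a real even Schwartz function with $\int K=1$ and $\int x^\beta K=0$ for $0<|\beta|<r$, where $2\le r\le\infty$. Let $K_j$ be the periodization of $2^{jd}K(2^j\cdot)$, and set
$$g_j=K_j*Y,\quad P_jF=(K_j-K_{j-1})*F,\quad \delta_j=P_jY,\quad \sigma_j=\varepsilon2^{jd/2},\quad J=\lceil d^{-1}\log_2N\rceil .$$
We use the standard estimates
$$\|\partial^\beta P_jf\|_p\le C2^{j(|\beta|-s)}\|f\|_{B^s_{p\infty}}\quad(0<s<r),\qquad [\partial^\beta K_j*\xi(x)]_2\le C2^{j|\beta|}\sigma_j.\tag{1.2}$$
We also use Sobolev's inequality on a cube $Q$ of side comparable to $2^{-m}$:
$$|Q|\,\|u\|_Q^p\le C\sum_{|\beta|\le d}2^{-m|\beta|p}\|\partial^\beta u\|_{L_p(Q)}^p,\qquad 1\le p<\infty.\tag{1.3}$$

For $j<l$, either $K_j=K_l$ or
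$$\operatorname{Var}(g_j(x)-g_l(x))\ge c\sigma_l^2.\tag{1.4}$$
Indeed, near a point of $\{|\widehat K|\ge1/2\}$ farthest from the origin, $|\widehat K(\omega)-\widehat K(2^i\omega)|\ge c$ for all $i\ge1$. Parseval's identity then gives (1.4) for large $l$, and only finitely many pairs remain.

The target class is $\mathcal F=\{f:\|f\|_{B^s_{pq}}\le L\}$. Whenever it appears, we assume
$$1\le p,q,p_1,q_1\le\infty,\qquad d/p<s<r,\qquad 0<\nu<s':=s-d(1/p-1/p_1)_+,\tag{1.5}$$
and take continuous representatives. Define
$$\alpha_1=\frac{s-\nu}{2s+d},\qquad \alpha_2=\frac{s-d/p+d/p_1-\nu}{2s+d-2d/p},\qquad\alpha=\min\{\alpha_1,\alpha_2\}.$$
Define real numbers $m_1\le m_2\le J$ by $2^{m_1}=N^{1/(2s+d)}$ and $2^{m_2}=N^{1/(2s+d-2d/p)}$.

Every estimator has maximal risk at least $cN^{-\alpha}$ over $\mathcal F$ in the norm of $B^\nu_{p_1\infty}$. This classical bound (cf. [DJKP]) is obtained by giving the values $\pm c\varepsilon$ to all wavelet coefficients of level $\lfloor m_1\rfloor$, or to one coefficient of level $\lfloor m_2\rfloor$.

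## 2 Pointwise kernel rules

**Definition 2.1.** *A pointwise rule is a jointly measurable estimator of the form*
$$\hat f(x)=\Psi\big(x,\ (H*Y(x))_{H\in\mathcal K},\ U\big).$$
*Here $\mathcal K$ is a countable family of even functions in $L_2(\mathbb T^d)$, $\Psi$ is measurable, and $U$ is independent of $Y$. All three may depend on $N$.*

*The rule is adaptive if for every $\eta>0$ there is $s_1$ such that*
$$\sup_{\|f\|_{C^{s_1}}\le1}\ \sup_x\ [\hat f(x)-f(x)]_2=O(\varepsilon N^{\eta}).\tag{2.1}$$

The definition covers pointwise choices of the bandwidth, order or shape of a symmetric kernel. It also covers pointwise aggregation, for instance by exponential weights. Condition (2.1) holds whenever the pointwise risk is within logarithms of the optimum on all Hölder balls.

**Example 2.1.** *(A) The rule of* [LMS]. Fix $0\le j_0\le J$ and $D\ge8$, and put $\lambda_l=D\sigma_l\sqrt{1+l-j_0}$. For $j_0\le m\le J$ let
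$$\hat\jmath_m(x)=\min\{j\in[j_0,m]:\ |g_j(x)-g_l(x)|\le\lambda_l\ \text{ for all }l\in(j,m]\},\qquad \hat f_m=g_{\hat\jmath_m}.$$
The estimator is $\hat f^L=\hat f_J$. This is the periodic version of the construction in [LMS], with a dyadic grid of bandwidths.

*(B) The nested variant.* Select the least $j\ge j_0$ such that $|g_k(x)-g_l(x)|\le\lambda_l$ whenever $j\le k<l\le J$.

*(C) A smooth rule.* Take $r=\infty$, $j_0=0$ and $\lambda_m=\sigma_m\log N$. Let $\phi\in C^\infty(\mathbb R)$ be supported in $[-1,1]$, with $|\phi|\le1$ and $\phi(t)=t$ for $|t|\le1/4$. Set
$$\hat f^S=g_0+\sum_{m=1}^J\big(\delta_m-\lambda_m\phi(\delta_m/\lambda_m)\big).$$

Our starting point is that (A), like (C), is a thresholded series.

**Proposition 2.1.** *Both $\hat f^L$ and $\hat f^S$ can be written as $g_{j_0}+\sum_{j_0<m\le J}\hat\delta_m$, where*
$$|\hat\delta_m-\delta_m|\le2\lambda_m,\qquad \hat\delta_m(x)=0\ \text{ if }\ |\delta_m(x)|\le\lambda_m/4.\tag{2.2}$$
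*For $\hat f^L$ one takes $\hat\delta_m=\hat f_m-\hat f_{m-1}$.*

## 3 Main results

**Theorem 3.1.** *Let $p_1<\infty$ and $1\le\rho<\infty$. Let $\|\cdot\|$ be the norm of $B^\nu_{p_1q_1}$ if $\nu<1/p_1$, and the norm of $V_{p_1}$ if $\nu=1/p_1$. Suppose that $D\ge D_0(K,d,p_1,\rho)$ and $j_0\le m_1$. Then*
$$\sup_{\mathcal F}\big[\|\hat f^L-f\|\big]_\rho\le CN^{-\alpha}(\log N)^C.$$
*If $j_0=\lfloor m_1\rfloor$ and $(2s+d)p>(2\nu+d)p_1$, the bound holds without the logarithm.*

The choice $j_0=0$ requires no knowledge of $s,p,q,L$. The next theorem shows that no pointwise rule extends the range of $\nu$.

**Theorem 3.2.** *Let $\hat f$ be a pointwise rule, let $\gamma=\nu-1/p_1>0$, and put $\mathcal R=\sup_{\mathcal F}E\|\hat f-f\|_{B^\nu_{p_1\infty}}$.*

*(i) Suppose that $\gamma<1$ and that $E\|\hat f\|_2^2\le\Lambda\varepsilon^2$ when $f=0$, where $1\le\Lambda\le c\varepsilon^{-1/s}$. Then*
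$$\mathcal R\ge c\Lambda^{-s\gamma}N^{-(1-\gamma)/2}.$$

*(ii) If $\hat f$ is adaptive, then $\mathcal R\ge N^{-(1-\gamma)/2-o(1)}$, for every $\gamma>0$.*

This lower bound and the minimax bound together are sharp.

**Theorem 3.3.** *The rule $\hat f^S$ is adaptive. For all parameters in (1.5) and every $\rho<\infty$,*
$$\sup_{\mathcal F}\big[\|\hat f^S-f\|_{B^\nu_{p_1q_1}}\big]_\rho\le N^{-\alpha^*+o(1)},\qquad \alpha^*=\min\Big\{\alpha,\frac{1+1/p_1-\nu}2\Big\}.$$

**Remark 3.1.** The obstruction is located at the zeros of an oscillation. There, symmetric kernels see only noise, however large the oscillation is. An adaptive rule must then suppress the signal in a thin layer around each zero. This layer is harmless exactly when $\nu\le1/p_1$. The second critical value, $1+1/p_1$, is familiar from the boundedness of $u\mapsto|u|$ on Besov spaces [BM].

The last theorem allows $f$ itself to be discontinuous.

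**Theorem 3.4.** *Let $K$ have compact support, $j_0=0$ and $D\ge D_0(K,d)$. Multiply all thresholds $\lambda_l$ by a single variable $U$, uniform on $[1,2]$ and independent of $Y$. Let $\hat f$ be the resulting rule (A) with $d=1$, or rule (B) with any $d$. Then, for all $f\in BV(\mathbb T^d)$ and $N\ge2$,*
$$E|\hat f|_{BV}\le C\big(|f|_{BV}+N^{-1/2}\big).$$

The closest earlier result known to us is the $BV$ stability of Haar thresholding in the plane [CDPX].

## 4 Applications

**Corollary 4.1.** *Fix the loss $B^\nu_{p_1q_1}$. Some adaptive pointwise rule attains $N^{-\alpha+o(1)}$ on every ball allowed by (1.5) with $r=\infty$ if and only if $\nu\le1/p_1$.*

For example, let $d=1$ and $p\ge2$, and estimate $f'$ by $\hat f'$ in $L_2$. Adaptive pointwise rules reach the minimax exponent $(s-1)/(2s+1)$ exactly when $s\le5/2$. For larger $s$ they stall at $N^{-1/4}$. Moreover, the supremum of $E\|\hat f''\|_2$ over a ball with $s>2$ is at least $N^{1/4-o(1)}$, however large $s$ is.

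In total variation, by contrast, differentiating the discontinuous estimator is optimal.

**Corollary 4.2.** *Let $\max\{1,d/p\}<s<r$ and $j_0=\lfloor m_1\rfloor$, and let $D$ be large. Then*
$$\sup_{\mathcal F}E|\hat f^L-f|_{BV}\le CN^{-(s-1)/(2s+d)}.$$
*So the gradient measure of $\hat f^L$, jumps included, estimates $\nabla f$ at the minimax rate.*

The following is the bound used without proof in $(7.24_1)$ of [DMP]. Here $\tau_1$ is the averaged modulus of smoothness [SP].

**Corollary 4.3.** *Let $d=1$, $p<\infty$, $1/p<s<r$ and $j_0\le m_1$. For each $\rho<\infty$ and large $D$, uniformly in $N$, $f\in\mathcal F$ and $0<t\le1$,*
$$\big[\|\hat f^L\|_{V_p}\big]_\rho\le C,\qquad\big[\tau_1(\hat f^L;t)_p\big]_\rho\le Ct^{1/p}.$$
*The same bounds hold for $\max\{\hat f^L,0\}$.*

## 5 Proofs

**Proof of Proposition 2.1.** The case of $\hat f^S$ is immediate. For $\hat f^L$ put $e_m=\hat f_m-g_m$. Then $|e_m|\le\lambda_m$ and $\hat\delta_m-\delta_m=e_m-e_{m-1}$, which gives the first claim.

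Since $\lambda_m\ge\sqrt2\lambda_{m-1}$, we have $\lambda_m-\lambda_{m-1}>\lambda_m/4$. If $|\delta_m(x)|\le\lambda_m/4$, the index $j=\hat\jmath_{m-1}(x)$ therefore satisfies $|g_j(x)-g_m(x)|\le\lambda_m$. All smaller indices were already rejected. Hence $\hat\jmath_m(x)=j$. □

Part (a) of the next lemma uses piecewise Taylor approximation in the manner of Yomdin. Part (b) adapts an argument of Nualart and Wschebor (see [AW, Ch. 3]).

**Lemma 5.1.** *Let $R\ge4$ and $Z\in C^R[0,1]$.*

*(a) For $\lambda>0$,*
$$\int_0^1|Z'|\,1\{|Z|\le\lambda\}\le C\lambda\big(1+\|Z^{(R)}\|_\infty/\lambda\big)^{1/R}.$$

*(b) Suppose that $Z$ is random and each $Z(x)$ has a density bounded by $C$. Suppose also that $\|Z^{(R)}\|_\infty\le a+\zeta$, where $a\ge0$ is deterministic and $[\zeta]_R\le C$. Then the number $n_u$ of solutions of $Z=u$ satisfies*
$$[n_u]_\rho\le C(1+a)^{1/(R-2)},\qquad 1\le\rho<R-2.$$

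*Proof.* (a) Cut $[0,1]$ into $n=\lceil(1+\|Z^{(R)}\|_\infty/\lambda)^{1/R}\rceil$ equal intervals. On each, a Taylor polynomial $T$ of degree less than $R$ satisfies $|Z-T|\le\lambda$ and $|Z'-T'|\le n\lambda$. Since $T$ has at most $R$ intervals of monotonicity, each of the $n$ intervals contributes at most
$$\lambda+\int|T'|1\{|T|\le2\lambda\}\le(1+4R)\lambda.$$

(b) If $n_u\ge Rn$, one of $n$ equal subintervals contains $R$ solutions. The interpolation remainder gives $|Z-u|\le n^{-R}\|Z^{(R)}\|_\infty$ at its midpoint. Thus
$$P(n_u\ge Rn)\le P(\zeta>n)+Cn^{1-R}(a+n)\le C(1+a)n^{2-R}.$$
Integrating this tail bound proves the claim. □

### Estimates common to Theorems 3.1 and 3.3

Let $p_1<\infty$. We may assume $p<\infty$, since replacing $p=\infty$ by a large finite value enlarges the class and preserves $\alpha$. Put $\ell_m=\lambda_m/\sigma_m$, which is at least $8$ for large $N$.

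Fix an integer $R>\max\{s+d/2,\ 3\rho+2\}$ and let $\eta=1/(R-2)$. For $Q\in\mathcal D_m$, let $Q^*$ be the concentric cube of side $(2R+1)2^{-m}$. Define
$$\mathcal A_Q(F)=\max_{|\beta|\le R}\frac{\|\partial^\beta P_mF\|_{Q^*}}{2^{m|\beta|}\sigma_m}+\sum_{i=1}^m\max_{|\beta|=R}\frac{\|\partial^\beta P_iF\|_{Q^*}}{2^{mR}\sigma_i},$$
and put $a_Q=\mathcal A_Q(f)$, $\zeta_Q=\mathcal A_Q(\xi)$ and $z_m=2^{-ms}/\sigma_m$.

Apply (1.2) and (1.3). In the norm $(\sum_Q|Q|\,|\cdot|^p)^{1/p}$, the first term of $a_Q$ is at most $Cz_m$, and the $i$-th summand is at most $Cz_m2^{-(m-i)(R-s-d/2)}$. Hence
$$\sum_{Q\in\mathcal D_m}|Q|a_Q^p\le Cz_m^p,\qquad \max_{Q\in\mathcal D_m} a_Q\le Cz_m2^{md/p}.\tag{5.1}$$
In particular, $a_Q\le C$ for $m\ge m_2$.

The same two inequalities show that every moment of $\zeta_Q$ is bounded uniformly. Gaussian concentration gives $P(\|P_m\xi\|_{Q^*}>t\sigma_m)\le Ce^{-c_0t^2}$, where $c_0$ depends only on $K$ and $d$.

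Set $\hat\delta_m=0$ for $m>J$, and put $w_m=\hat\delta_m-\delta_m$ and $u_m=\hat\delta_m-P_mf$. For either estimator,
$$\hat f-f=K_{j_0}*\xi+\sum_{m>j_0}u_m,\tag{5.2}$$
with uniform convergence.

Call $Q\in\mathcal D_m$ *active* if $m\le J$ and either $a_Q>1$ or $\|P_m\xi\|_{Q^*}>\lambda_m/8$. If $Q$ is inactive, then $a_Q\le C$, and $u_m=-P_mf$ on $Q^*$ by (2.2). If $Q$ is active, we use instead the identity $u_m=w_m+P_m\xi$. Moreover,
$$[1\{Q\text{ active}\}]_{3\rho}\le1\{a_Q>1\}+C\pi_m,\qquad \pi_m=e^{-c_1\ell_m^2}1\{m\le J\},\tag{5.3}$$
with $c_1=c_1(K,d,\rho)$.

In both proofs we shall show that, for a suitable $b>0$, the loss norm satisfies
$$\big[\|u_m\|\big]_\rho\le C\ell_m^C\big(\Sigma_m(b)+2^{m\nu}\sigma_m\pi_m^{1/p_1}\big),\tag{5.4}$$
where
$$\Sigma_m(b)=2^{m\nu}\sigma_mS_m^{1/p_1},\qquad S_m=\sum_{Q\in\mathcal D_m}|Q|\big(\min\{a_Q,1\}^{p_1}+a_Q^b1\{a_Q>1\}\big).$$

**Lemma 5.2.** *We have*
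$$\Sigma_m(b)\le\begin{cases}C(N^{-\alpha}+\varepsilon^{1-b/p_1}),&m\le m_2,\\ CN^{-\alpha}2^{-(m-m_2)(s'-\nu)},&m>m_2.\end{cases}$$
*If $b\le p$ and $(2s+d)p>(2\nu+d)p_1$, then $\Sigma_m(b)\le CN^{-\alpha}2^{-c(m-m_1)}$ for all $m\ge m_1$.*

*Proof.* For $m>m_2$ we have $S_m\le C\sum|Q|a_Q^{p_1}$. By (5.1), $\Sigma_m\le C2^{-m(s'-\nu)}$. This suffices because $2^{-m_2(s'-\nu)}\le N^{-\alpha}$.

Let $m\le m_2$. If $b\le p$, then (5.1) gives
$$S_m\le Cz_m^b\quad(m\le m_1),\qquad S_m\le Cz_m^{\min\{p,p_1\}}\quad(m_1\le m\le m_2).$$
If $b>p$, we add $Cz_m^p(z_m2^{md/p})^{b-p}$ to these bounds.

Each resulting bound for $\Sigma_m$ is a geometric progression in $m$. Up to constants, the end values are $\varepsilon^{1-b/p_1}$ at $0$, $N^{-\alpha_1}$ at $m_1$, and at most $N^{-\alpha}$ at $m_2$. This proves the first claim.

Under the additional assumptions, the ratio of the progression on $[m_1,m_2]$ is
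$$2^{\nu+d/2-(s+d/2)\min\{p,p_1\}/p_1}<1.$$
At $m_2$ this progression agrees with the bound $2^{-m(s'-\nu)}$, and the second claim follows. □

**Proof of Theorem 3.1.** *Step 1: variation on a chord.* Let $j_0<m\le J$, let $Q\in\mathcal D_m$, and let $I$ be a chord of $Q$ parallel to an axis. Consider the equations
$$g_j-g_l=\pm\lambda_l,\qquad j_0\le j<l\le m.$$
There are at most $\ell_m^4$ of them, and $\hat\jmath_m$ is constant between consecutive solutions on $I$. If $n$ is the total number of solutions, then
$$v_1(e_m;I)\le4\lambda_mn+\sum_{j_0\le j<m}\int_I|(g_j-g_m)'|\,1\{|g_j-g_m|\le\lambda_m\}.$$

Rescale $I$ to $[0,1]$. The $R$-th derivative of $(g_j-g_l)/\sigma_l$ is then at most $a_Q+\zeta_Q$. Pairs with $K_j=K_l$ give no solutions, and the other pairs have bounded densities by (1.4). Lemma 5.1(b) therefore bounds $n$, and Lemma 5.1(a) bounds the integrals. The same argument applies to $e_{m-1}$ on $I$. Since $w_m=e_m-e_{m-1}$,
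$$[v_1(w_m;I)]_{3\rho}\le C\ell_m^4\lambda_m(1+a_Q)^\eta.\tag{5.5}$$

*Step 2: one level.* Put
$$\|u\|_{(m)}^{p_1}=\|u\|_{p_1}^{p_1}+2^{-m}|u|_{V_{p_1}}^{p_1}.$$
By (1.1), $\omega_1(u;t)_{p_1}\le C\min\{1,2^mt\}^{1/p_1}\|u\|_{(m)}$. Hence each loss norm in the theorem satisfies $\|u\|\le C2^{m\nu}\|u\|_{(m)}$.

Cut each axis-parallel circle into dyadic segments of length $2^{-m}$. In any partition of the circle, each segment contains at most two endpoints of increments joining different segments. Consequently
$$\|u\|_{(m)}^{p_1}\le C\sum_{Q\in\mathcal D_m}|Q|X_Q(u),\qquad X_Q(u)=\|u\|_Q^{p_1}+\|u\|_Q^{p_1-1}\operatorname{av}_Iv_1(u;I),\tag{5.6}$$
where the average is over the axis-parallel chords of $Q$.

If $Q$ is inactive, then $X_Q(u_m)\le C\sigma_m^{p_1}\min\{a_Q,1\}^{p_1}$. If $Q$ is active, then
$$\|u_m\|_Q\le C\lambda_m(1+\zeta_Q),\qquad v_1(u_m;I)\le v_1(w_m;I)+\sigma_m\zeta_Q.$$
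Hölder's inequality, (5.3) and (5.5) now give, with $b=\eta$,
$$[X_Q(u_m)]_\rho\le C\ell_m^C\sigma_m^{p_1}\big(\min\{a_Q,1\}^{p_1}+a_Q^b1\{a_Q>1\}+\pi_m\big).\tag{5.7}$$
Summing over $Q$ by Minkowski's inequality proves (5.4).

*Step 3: all levels.* By (5.6), (1.2) and (1.3), the first term of (5.2) contributes at most $C2^{j_0\nu}\sigma_{j_0}\le CN^{-\alpha_1}$.

Choose $D_0$ so that $\pi_m^{1/p_1}\le2^{-(d+2)(m-j_0)}$. The terms of (5.4) containing $\pi_m$ then also sum to at most $C2^{j_0\nu}\sigma_{j_0}$.

Since $\alpha<1/2$, we can take $R$ so large that $\varepsilon^{1-\eta/p_1}\le N^{-\alpha}$. Lemma 5.2 now gives the first assertion. Under the additional assumptions, its factor $2^{-c(m-m_1)}$ absorbs $\ell_m^C$, which is polynomial in $m-j_0$. This gives the second assertion. □

**Proof of Theorem 3.2.** Assume $\mathcal R<\infty$, and write $E_0$ for expectation under $f=0$. Let $\Lambda\ge1$ satisfy $E_0\|\hat f\|_2^2\le\Lambda\varepsilon^2$. Put $M=\lceil16\Lambda\rceil$ and
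$$f_{k,y}(x)=a\sin2\pi k(x_1-y),\qquad 1\le k\le M,\quad y\in\mathbb T.$$
The amplitude $a\ge\varepsilon$ will be chosen so that all these functions lie in $\mathcal F$.

*Step 1: what the rule sees at $x$.* For even $H$,
$$H*f_{k,y}(x)=\widehat H(k,0,\dots,0)\,f_{k,y}(x).$$
The signal $x'\mapsto t\cos2\pi k(x_1'-x_1)$, with $t=f_{k,y}(x)$, gives the same value at $x$ for every even $H$. Hence $\hat f(x)$ has the same law under the two signals.

Fix $x$ and $|t|\le\varepsilon$. Let $L_k$ be the likelihood ratio of this cosine signal against zero. Under $f=0$ the variables $L_1,\dots,L_M$ are independent, with mean $1$ and variance $e^{t^2/(2\varepsilon^2)}-1<1$. Put $\mu_k(x,t)=E_0[(L_k-1)\hat f(x)]$. Bessel's inequality gives
$$\sum_{k=1}^M\int\mu_k(x,t)^2\,dx\le E_0\|\hat f\|_2^2\le\Lambda\varepsilon^2.\tag{5.8}$$

*Step 2: a steep layer in the bias.* Let $\bar\mu_k(x_1,t)$ be the average of $\mu_k$ over $x_2,\dots,x_d$. Let $B_{k,y}(x_1)$ be the same average of $E_{f_{k,y}}\hat f-f_{k,y}-E_0\hat f$. Minkowski's inequality and the one-dimensional Besov embedding yield
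$$\|B_{k,y}\|_{B^\gamma_{\infty\infty}(\mathbb T)}\le C\|B_{k,y}\|_{B^\nu_{p_1\infty}(\mathbb T)}\le C\mathcal R.\tag{5.9}$$

Let $\theta_0=\arcsin(\varepsilon/a)$. At $x_1=y+\theta/(2\pi k)$ with $|\theta|\le\theta_0$, Step 1 gives
$$B_{k,y}(x_1)=\bar\mu_k(x_1,a\sin\theta)-a\sin\theta\quad\text{a.e.}$$
Average $\bar\mu_k^2$ over $k$, $y$ and $\theta\in[-\theta_0,\theta_0]$. By (5.8) the result is at most $\varepsilon^2/16$. So for some $k$ and $y$, the mean of $|\bar\mu_k|$ over $\theta$ is at most $\varepsilon/4$. Write $B=B_{k,y}$ for this choice.

By concavity, the mean of $a\sin\theta$ on $[0,\theta_0]$ is at least $\varepsilon/2$. Hence the means of $B$ over two adjacent intervals of length $\theta_0/(2\pi k)\le\varepsilon/(4a)$ differ by at least $\varepsilon/2$. Therefore
$$\|B\|_{B^\kappa_{\infty\infty}}\ge c\,\varepsilon^{1-\kappa}a^\kappa,\qquad0<\kappa<1.\tag{5.10}$$

*Step 3: conclusion.* For (i), take $a=c'M^{-s}$ with $c'$ small. The restriction on $\Lambda$ ensures $a\ge\varepsilon$. Now combine (5.9) with (5.10) for $\kappa=\gamma$.

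For (ii), condition (2.1) at $f=0$ allows $\Lambda=N^{o(1)}$. Fix $\eta>0$, choose $s_1\ge s$ as in (2.1), and take $a=c'M^{-s_1}=N^{-o(1)}$. Then $\|B\|_\infty\le C\varepsilon N^\eta$. Fix $0<\kappa<\min\{1,\gamma\}$. By (5.10), interpolation and (5.9),
$$c\,\varepsilon^{1-\kappa}a^\kappa\le C(\varepsilon N^\eta)^{1-\kappa/\gamma}\,\mathcal R^{\kappa/\gamma}.$$
Thus $\mathcal R\ge c\,\varepsilon^{1-\gamma}a^\gamma N^{-\eta(\gamma/\kappa-1)}$. Since $\eta$ is arbitrary, (ii) follows. □

**Proof of Theorem 3.3.** First let $p_1<\infty$. Choose $\nu_1>\max\{\nu,1/p_1\}$ and $R>\nu_1$. For $m\le J$ and $Q\in\mathcal D_m$ put $H_Q=1+a_Q+\zeta_Q$.

Here $w_m=-\lambda_m\phi(\delta_m/\lambda_m)$. On every axis-parallel chord $I$ of $Q^*$, Lemma 5.1(a) and the chain rule give
$$v_1(w_m;I)\le C\lambda_mH_Q^\eta,\qquad |w_m^{(R)}|\le C\lambda_m(2^mH_Q)^R.$$
Hence, for an axis-parallel step $h$ of length $\tau2^{-m}$ with $\tau\le1$,
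$$\int_Q|\Delta_h^Rw_m|^{p_1}\le C|Q|\lambda_m^{p_1}\min\{\tau H_Q^\eta,\ (\tau H_Q)^{Rp_1}\}\le C|Q|\lambda_m^{p_1}\tau^{\nu_1p_1}H_Q^b.$$
The last step takes a weighted geometric mean, with
$$b=\eta+(\nu_1p_1-1)\frac{Rp_1}{Rp_1-1}.$$
On $Q$, the differences $\Delta_h^RP_mf$ and $\Delta_h^RP_m\xi$ are bounded by $\tau^R\sigma_ma_Q$ and $\tau^R\sigma_m\zeta_Q$ respectively. Therefore
$$\|u_m\|_{p_1}^{p_1}+\sup_{\tau\le1}\tau^{-\nu_1p_1}\omega_R(u_m;\tau2^{-m})_{p_1}^{p_1}\le C\sum_Q|Q|X_Q,$$
where $X_Q=\sigma_m^{p_1}\min\{a_Q,1\}^{p_1}$ for inactive $Q$ and $X_Q=\lambda_m^{p_1}(H_Q^b+\zeta_Q^{p_1})$ for active $Q$.

By (5.3), these $X_Q$ satisfy (5.7). Since $\nu<\nu_1$, the left side above dominates $c\,2^{-m\nu p_1}\|u_m\|_{B^\nu_{p_11}}^{p_1}$. This proves (5.4).

Now $\ell_m=\log N$, so the terms containing $\pi_m$ are smaller than any power of $N^{-1}$. The first term of (5.2) contributes $O(\varepsilon)$. By Lemma 5.2, the risk is at most
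$$C(\log N)^C\big(N^{-\alpha}+\varepsilon^{1-b/p_1}\big).$$
We can make $b$ arbitrarily close to $(\nu p_1-1)_+$, and the estimator does not depend on $R$ or $\nu_1$. This gives the exponent $\alpha^*$.

For $p_1=\infty$, use $B^{\nu+d/t}_{t1}\hookrightarrow B^\nu_{\infty1}$ and let $t\to\infty$. Finally, (2.1) follows by taking $p=p_1=\infty$, $\nu$ small and $s$ large. □

### The total variation bound

Let $K$ have compact support. For $Q\in\mathcal D_m$ with $m\ge1$, set
$$A_Q(F)=\|P_mF\|_Q+\max_{1\le|\beta|\le8}2^{-m|\beta|}\big(\|\partial^\beta K_m*F\|_Q+\|\partial^\beta K_{m-1}*F\|_Q\big).$$
Put $\kappa=\max\{3/4,\,1-1/d\}$ and $\Gamma(t)=(t^\kappa-1)_+$.

The next lemma is a form of the weak-type inequality of Cohen, Dahmen, Daubechies and DeVore [CDDD]. We prove the form we need by Gagliardo's slicing argument.

**Lemma 5.3.** *If $\lambda_m>0$ and $\lambda_{m+1}\ge\sqrt2\lambda_m$ for all $m$, then*
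$$\sum_{m\ge1}\sum_{Q\in\mathcal D_m}2^m|Q|\,\lambda_m\Gamma\big(A_Q(f)/\lambda_m\big)\le C|f|_{BV}.$$

*Proof.* By mollification and Fatou's lemma we may take $f$ smooth. All kernels occurring in $A_Q$ annihilate constants. Hence $A_Q(f)\le C\inf_c\operatorname{av}_{Q^*}|f-c|$, where $Q^*$ now denotes a concentric cube made of boundedly many dyadic cubes of level $m$.

Rescale $Q^*$ to the unit cube. Let $o_i(x)$ be the variation of $f$ on the chord through $x$ parallel to the $i$-th axis, and put $S=\sum_i\int o_i^\kappa$. Changing one coordinate at a time gives $\iint|f(x)-f(y)|^\kappa\,dx\,dy\le S$. So $\int|f-c|^\kappa\le S$ for some constant $c$.

Let $F_i(x)$ be the supremum of $|f-c|$ on the same chord. Then $F_i^\kappa\le o_i^\kappa+|f-c|^\kappa$, so $\int F_i^\kappa\le2S$. For $d\ge2$, the Loomis–Whitney inequality gives
$$\int|f-c|\le\int\prod_iF_i^{1/d}\le\prod_i\|F_i\|_{1-1/d}^{1/d}\le(2S)^{1/\kappa}.$$
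For $d=1$ the resulting bound is immediate.

Splitting the chords, we obtain $A_Q(f)^\kappa\le\operatorname{av}_I(Cv_1(f;I))^\kappa$. Here $I$ runs over the axis-parallel dyadic segments of length $2^{-m}$ in $Q^*$. Jensen's inequality gives
$$\Gamma(A_Q(f)/\lambda_m)\le\operatorname{av}_I\Gamma(Cv_1(f;I)/\lambda_m).$$
By Fubini's theorem, it remains to prove, for a smooth function $u$ on a circle, that
$$\sum_I\lambda_I\Gamma\big(v_1(u;I)/\lambda_I\big)\le Cv_1(u;\mathbb T).$$
The sum is over dyadic intervals, and $\lambda_I=\lambda_m$ when $|I|=2^{-m}$.

Fix $t>0$. Only finitely many $I$ satisfy $v_1(u;I)>t\lambda_I$, and each contains a minimal one. The minimal intervals do not overlap, and $\lambda_I$ decreases geometrically along their ancestors. Therefore
$$\sum_{I:\ v_1(u;I)>t\lambda_I}\lambda_I\le Cv_1(u;\mathbb T)/t.$$
Integrate against $\kappa t^{\kappa-1}dt$ over $(1,\infty)$. The integral converges because $\kappa<1$. □

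**Proof of Theorem 3.4.** *Step 1: averaging over the threshold.* Let $T_j=\max_{j<l\le J}|g_j-g_l|/\lambda_l$, with $T_J=0$. Put $\theta_k=\min_{j\le k}T_j$ for rule (A), and $\theta_k=\max_{j\ge k}T_j$ for rule (B). These functions are Lipschitz.

The selected index $\hat\jmath$ is at most $k$ exactly when $\theta_k\le U$. Thus
$$\hat f=g_J-\sum_{k=1}^J\delta_k1\{\theta_{k-1}\le U\}.$$
Write $E_U$ for expectation over $U$ alone. The product rule and the coarea formula give
$$E_U|\hat f|_{BV}\le\int E_U\big|(\nabla g_j)_{j=\hat\jmath}\big|+\int\sum_k|\delta_k|\,|\nabla\theta_{k-1}|\,1\{1<\theta_{k-1}<2\}.\tag{5.11}$$

*Step 2: the integrands.* For $Q\in\mathcal D_i$ with $1\le i\le J$, let $h_Q=A_Q(Y)/\lambda_i$. Call $Q$ *large* if $h_Q>1/4$.

Fix $x$. Let $Q_i\in\mathcal D_i$ contain $x$, and let $m$ be the greatest $i$ for which $Q_i$ is large, with $m=0$ if there is none. For $m<l\le J$ we have $|\delta_l(x)|<\lambda_l-\lambda_{l-1}$. Hence $T_j(x)<1$ for $j\ge m$. So $\hat\jmath\le m$, and only $k\le m$ contribute to (5.11). Put
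$$G_i=|\nabla\delta_i|\,1\{|\delta_i|\le4\lambda_i\}\le C2^i\lambda_ih_{Q_i}.$$

If $T_j\le2$, then $|\delta_i|\le4\lambda_i$ for all $j<i\le J$. The first integrand in (5.11) is therefore at most $|\nabla g_m|+\sum_{i\le m}G_i$.

At almost every point where $1<\theta_{k-1}<2$, there is a pair $j<l$ with
$$\theta_{k-1}=T_j=|g_j-g_l|/\lambda_l,\qquad|\nabla\theta_{k-1}|=|\nabla(g_j-g_l)|/\lambda_l\le\lambda_l^{-1}\sum_{j<i\le l}G_i.$$
Here $|\delta_l|\ge T_j(\lambda_l-\lambda_{l-1})>\lambda_l/4$, so $l\le m$. For both rules we also have $|\delta_k|\le4\lambda_k$ at such a point.

For rule (B), $j\ge k-1$. The second integrand in (5.11) is then at most
$$4\sum_{k\le m}\lambda_k\sum_{k\le i\le m}G_i/\lambda_i\le C\sum_{i\le m}G_i.$$

For rule (A), it is at most $C\lambda_m\max_{i\le m}G_i/\lambda_i$. If $h_{Q_i}\le2^{m-i}$, then $\lambda_mG_i/\lambda_i\le C2^m\lambda_m$. Otherwise $Q_i$ is large, and since $d=1$,
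$$\lambda_m/\lambda_i\le2^{(m-i)/2}\sqrt{1+m-i}\le Ch_{Q_i}^{5/8}.$$

The $G_i$ with $i\le m$ and $Q_i$ not large sum to at most $C2^m\lambda_m$. So for either rule, the two integrands together are at most
$$|\nabla g_m|+C2^m\lambda_m1\{m\ge1\}+C\sum_{i:\ Q_i\text{ large}}h_{Q_i}^{5/8}G_i.\tag{5.12}$$

*Step 3: integration.* Apply Lemma 5.1(a) with $R=8$ along chords. For large $Q\in\mathcal D_i$ it gives
$$\int_QG_i\le C2^i|Q|\lambda_ih_Q^{1/8}.$$

We bound $|\nabla g_m|$ in three cases.

- If $1\le m<J$, then $Q_{m+1}$ is not large, so $|\nabla g_m|\le C2^m\lambda_m$.
- If $m=J$, then $|\nabla g_J|\le|\nabla K_J*f|+C2^JA_{Q_J}(\xi)$, and $\|\nabla K_J*f\|_1\le C|f|_{BV}$.
- If $m=0$, we use $E\|\nabla g_0\|_1\le C(|f|_{BV}+\varepsilon)$.

Integrating (5.12) now yields
$$E|\hat f|_{BV}\le C(|f|_{BV}+\varepsilon)+C\,E\mathcal N+C\,E\sum_{i=1}^J\ \sum_{Q\in\mathcal D_i\text{ large}}2^i|Q|\lambda_ih_Q^{3/4},$$
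where
$$\mathcal N=\sum_{i=1}^J\sum_{Q\in\mathcal D_i}2^i|Q|A_Q(\xi)1\{A_Q(\xi)>\lambda_i/8\}.$$

For a large cube, the greater of $A_Q(f)$ and $A_Q(\xi)$ is at least $\lambda_ih_Q/2>\lambda_i/8$. Hence
$$\lambda_ih_Q^{3/4}\le C\lambda_i\Gamma(16A_Q(f)/\lambda_i)+CA_Q(\xi)1\{A_Q(\xi)>\lambda_i/8\}.$$
By Lemma 5.3 applied to $16f$, the sum over large cubes is at most $C|f|_{BV}+C\mathcal N$.

Finally, $A_Q(\xi)/\sigma_i$ is uniformly sub-Gaussian, by (1.2), (1.3) and Gaussian concentration. For large $D$,
$$E\mathcal N\le C\sum_{i\ge1}2^i\sigma_ie^{-cD^2(1+i)}\le C\varepsilon.\qquad\square$$

**Proof of Corollaries 4.1–4.3.** We always have $\alpha<1/2$, and $\alpha\to1/2$ as $s\to\infty$. So Corollary 4.1 follows from Theorems 3.2 and 3.3.

Corollary 4.2 is Theorem 3.1 with $p_1=\nu=1$. The condition $(2s+d)p>2+d$ holds automatically there.

For Corollary 4.3, apply Theorem 3.1 with $p_1=p$ and $\nu=1/p$, and use $B^s_{pq}(\mathbb T)\hookrightarrow V_p$. Then use $\tau_1(u;t)_p\le Ct^{1/p}|u|_{V_p}$. Taking the positive part increases neither norm nor modulus. □

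## 6 Concluding remarks

- Theorem 3.2 uses both the symmetry of the kernels and the fact that they are evaluated only at $x$. It does not cover one-sided kernels, or rules that pool their tests over a neighbourhood, as in [PR]. It shows that an adaptive kernel estimator must leave the class of Definition 2.1 if its derivatives are to be optimal in $L_2$ at every smoothness.
- Theorems 3.2 and 3.3 identify the exponent but not the logarithmic factors. Theorem 3.1 holds for every fixed large threshold, whereas Theorem 3.4 averages over the threshold. We have not removed that averaging, nor proved Theorem 3.4 for rule (A) when $d\ge2$.
- All results are proved for periodic white noise. Density estimation, discrete designs and boundary kernels are not treated.
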